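\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assume}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CR}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\x}{\bm{x}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bph}{\bm{\phi}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{Generalized Linear Bandits with Heavy-tailed Rewards\\ beyond the $T^{1/(1+\epsilon)}$ Barrier}
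\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies generalized linear bandits whose rewards have a bounded $(1+\epsilon)$-th moment, $\epsilon\in(0,1]$, and need not be symmetric. The regret of existing algorithms grows as $T^{\frac{1}{1+\epsilon}}$ in the horizon $T$. This rate becomes linear as $\epsilon\to0$ and is commonly regarded as optimal. However, these algorithms use only the mean of the generalized linear model, although in such a model the linear index determines the whole reward distribution. We show that this property changes the exponent of $T$, even if the family of distributions is unknown and has no regularity. On convex arm sets in $\R^d$ over which the expected reward varies by at least a constant, the minimax regret for large $T$ is
\[
\widetilde{\Theta}\Big(\min\big\{d^{\frac{2\epsilon}{1+\epsilon}}T^{\frac{1}{1+\epsilon}},\ (dT)^{\frac23}\big\}\Big).
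\]
Thus the exponent never exceeds $2/3$. On ellipsoids the minimax regret is $\widetilde{\Theta}(d\sqrt{T})$ for every $\epsilon$, and we determine the rates for intermediate curvature as well. For arbitrary arm sets, a second algorithm achieves the optimal leading term $\widetilde{O}(d\sqrt{T})$ whenever the family depends smoothly on the index, which covers asymmetric location-scale and Pareto rewards with infinite variance. Both algorithms allow adversarially changing arm sets and process each reward only once.
\end{abstract}

\section{Introduction}
In a multi-armed bandit problem \citep{Robbins:1952}, an agent repeatedly chooses an arm and sees the reward of that arm only. When arms are described by features, one observation can be informative about all of them. Generalized linear bandits (GLB) are a standard model for this situation \citep{Filippi:2010}. In round $t$, the agent receives an arm set $\D_t\subset\R^d$, plays $\x_t\in\D_t$, and gets a reward $y_t$ from a generalized linear model,
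\begin{equation}\label{model}
y_t\sim P_{\x_t^\top\bt_*},\qquad \int y\,P_z(\mathrm{d}y)=\mu(z).
\end{equation}
Here $\bt_*$ is unknown, $z=\x^\top\bt_*$ is the \emph{index} of the arm $\x$, $\{P_z\}$ is a family of distributions, and $\mu$ is an increasing link function. The identity link gives stochastic linear bandits (SLB). The agent aims to minimize the regret
\begin{equation*}
R(T)=\sum_{t=1}^T\left(\mu(\tilde{\x}_t^\top\bt_*)-\mu(\x_t^\top\bt_*)\right),\qquad \tilde{\x}_t=\argmax_{\x\in\D_t}\x^\top\bt_*.
\end{equation*}

Asset returns and advertising revenues often have heavy tails, which motivates assuming only $\E|y_t|^{1+\epsilon}\leq u$ for some $\epsilon\in(0,1]$ \citep{Bubeck:2013}. \citet{Xue:2023} studied GLB under this condition. They gave an online algorithm based on truncation with regret $\widetilde{O}(dT^{\frac{1}{1+\epsilon}})$, and a second algorithm based on medians that requires symmetric rewards. They left the removal of symmetry from the latter as future work. Symmetry matters a great deal in the existing theory. With it, $\widetilde{O}(d\sqrt T)$ regret is possible however heavy the tails are \citep{Zhong:2021}. Without it, all bounds that we know for infinite variance grow at least as $T^{\frac{1}{1+\epsilon}}$, and the lower bounds of \citet{Shao:2018} and \citet{Tajdini:2025} are taken to show that this exponent is final.

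These algorithms use the second relation in \eqref{model} and ignore the first. The first relation says that two arms with the same index have the same reward distribution. It holds in the exponential family model of \citet{Xue:2023}, in their experiments, and even in the hypercube instances of the two lower bounds above. Its consequence is that \emph{the bias caused by truncation is a function of one variable}. Such a bias can be cancelled between arms, so the truncation level need not be raised until the bias is negligible. The known lower bounds do not rule this out, because in their instances the gap between the best and the worst arm vanishes as $T$ grows. We therefore ask what heavy tails cost in the full model \eqref{model}, when the family $\{P_z\}$ is unknown. Table~\ref{table} compares our answers with previous results.

\begin{table}[t]
\centering
\small
\caption{Regret bounds for heavy-tailed rewards. ``Index'' means that \eqref{model} holds for an arbitrary unknown family. The rows for CRDC assume that the index varies by at least a constant over each arm set. Our rows omit additive terms that are polylogarithmic in $T$, and each has a matching lower bound.}
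\label{table}
\begin{tabular}{l l l l l}
\hline
 & Regret & Rewards & Arm sets & Model\\
\hline
\citet{Shao:2018} & $\widetilde{O}(dT^{\frac{1}{1+\epsilon}})$ & general & general & SLB\\
\citet{Zhong:2021} & $\widetilde{O}(d\sqrt{T})$ & symmetric & general & SLB\\
\citet{Xue:2023} & $\widetilde{O}(dT^{\frac{1}{1+\epsilon}})$ & general & general & GLB\\
\citet{Tajdini:2025} & $\widetilde{O}(d^{\frac{1+3\epsilon}{2+2\epsilon}}T^{\frac{1}{1+\epsilon}})$ & general & general & SLB\\
\citet{Zheng:2026a} & $\widetilde{O}(dT^{\frac{1}{1+\epsilon}})$ & general & general & GLB\\
\hline
This work (CRDC), $\epsilon\geq1/2$ & $\widetilde{O}(d^{\frac{2\epsilon}{1+\epsilon}}T^{\frac{1}{1+\epsilon}})$ & index & convex & GLB\\
This work (CRDC), $\epsilon\leq1/2$ & $\widetilde{O}((dT)^{\frac23})$ & index & convex & GLB\\
This work (CRDC), any $\epsilon$ & $\widetilde{O}(d\sqrt T)$ & index & ellipsoids & GLB\\
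This work (CRSL), any $\epsilon$ & $\widetilde{O}(d\sqrt T)$ & index, smooth & general & GLB\\
\hline
\end{tabular}
\end{table}

Throughout the paper we write $q=1+1/\epsilon\geq2$. Our contributions are as follows.
\begin{itemize}
\item We propose CRDC, an online algorithm for convex arm sets such as sets of portfolios or budget allocations. Suppose that the index varies by at least $h$ over each arm set, and let $\alpha\in[0,1/2]$ measure curvature, with $\alpha=0$ for general convex sets and $\alpha=1/2$ for ellipsoids. Without knowing $h$, $\alpha$ or $\{P_z\}$, CRDC achieves for $T\geq(d/h)^q$ the expected regret
\begin{equation}\label{rate}
\widetilde{O}\left(d^{\frac2k}\,h^{1-\frac qk}\,T^{1-\frac1k}\right),\qquad k=\min\{q,\ 3-2\alpha\}.
\end{equation}

\item We prove a lower bound that matches \eqref{rate} in $d$, $h$ and $T$ for every $\epsilon$ and $\alpha$. It holds for one fixed family that is known to the agent. We also show that the rate $T^{\frac{1}{1+\epsilon}}$ returns if any one of convexity, the condition on $h$, or the index structure is dropped.

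\item We propose CRSL, an online algorithm for arbitrary arm sets. For every smooth family, its regret is $\widetilde{O}(d\sqrt T)$ plus a term polylogarithmic in $T$. Hence for the usual heavy-tailed regression models, the sub-Gaussian rate needs neither symmetry, nor finite variance, nor repeated plays of an arm.
\end{itemize}

\section{Related Work}
This section reviews the results and techniques on which we build. For a positive definite matrix $\V$ we write $\norm{\x}_\V=\sqrt{\x^\top\V\x}$. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$, and constants that depend only on $\epsilon$ and on the parameters $L$, $c$ and $A$ introduced below.

\subsection{Generalized Linear Bandits}
\citet{Filippi:2010} obtained $\widetilde O(d\sqrt T)$ regret for bounded rewards by refitting the model in each round. \citet{Zhang:2016} and \citet{Jun:2017} replaced refitting with the online Newton step (ONS) of \citet{Hazan:2007}. The resulting methods keep an ellipsoid $\CR_t$ that contains $\bt_*$ with high probability, and play optimistically,
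\begin{equation}\label{optimism}
\x_t=\argmax_{\x\in\D_t}\ \max_{\bt\in\CR_t}\ \x^\top\bt .
\end{equation}
We also use ONS. However, Section~\ref{sec:lower} shows that the rule \eqref{optimism} does not attain \eqref{rate} in general.

Statisticians have long known that, under suitable random designs, the direction of $\bt_*$ can be estimated with a wrong link \citep{Brillinger:1983,Li:1989}. It is also known that truncating the response preserves an index model for its conditional distribution \citep{Lopez:2013}. For bandits with an unknown link, \citet{Kang:2025} combine truncation with Stein's identity, assuming finite variance and i.i.d.\ arms with a known density. Our arm sets are adversarial, so the agent has to supply the randomness itself. We use two known devices for this. One is randomization between two arms to cancel a common offset \citep{Greenewald:2017,Krishnamurthy:2018}. The other is smoothing by a random perturbation, as in dithered quantization \citep{Gray:1993} and bandit gradient estimation \citep{Flaxman:2005}.

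\subsection{Bandit Learning with Heavy-tailed Rewards}
Following \citet{Bubeck:2013} and \citet{Medina:2016}, \citet{Shao:2018} reached $\widetilde O(dT^{\frac1{1+\epsilon}})$ regret for SLB. The same rate has been obtained by weighted Huber regression \citep{Huang:2023} and by its one-pass version \citep{Wang:2025}. \citet{Tajdini:2025} improved the dependence on $d$ for a fixed arm set. For GLB, \citet{Zheng:2026a,Zheng:2026b} refined the result of \citet{Xue:2023} with respect to the link function, without lowering the exponent of $T$.

To see where this exponent comes from, take the truncation strategy as an example. For $b\in(0,1]$, let
\begin{equation}\label{clip}
[y]_b=\mathrm{sign}(y)\min\{|y|,\,b^{1-q}\}.
\end{equation}
If $\E|y|^{1+\epsilon}\leq1$, then $[y]_b$ has bias at most $b$ and second moment at most $b^{2-q}$. To resolve a gap $\Delta$, existing methods take $b\lesssim\Delta$ and need about $\Delta^{-q}$ samples. Setting $\Delta^{-q}=T$ gives the regret $\Delta T=T^{\frac1{1+\epsilon}}$. Our algorithms can resolve gaps that are much smaller than $b$.

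\citet{Tajdini:2025} pointed out that the lower bound $\Omega(dT^{\frac1{1+\epsilon}})$ of \citet{Shao:2018} uses a moment of order $d$. They proved $\Omega(d^{\frac{2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}})$ for a bounded moment and conjectured that it is tight. This is the rate \eqref{rate} for $\alpha=0$ and $\epsilon\geq1/2$. Their conjecture concerns a larger class of problems, and we make no claim about it.

\section{Algorithms}
We first state the learning model and the estimator shared by our two algorithms. We then present CRDC and CRSL in turn.

\subsection{Learning Model}
Let $T\geq2$. Each arm set $\D_t$ is compact, contains at least two arms, and may be chosen by an adversary who knows $\bt_*$ and the past. Ties are broken in any measurable way. The first two assumptions are standard \citep{Filippi:2010,Xue:2023}.

\begin{assume}\label{ass:1}
$\norm{\bt_*}_2\leq S$ for a known $S$, and $\norm{\x}_2\leq1$ for all $\x\in\D_t$.
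\end{assume}
\begin{assume}\label{ass:2}
The link $\mu$ is known, and $\kappa(z-z')\leq\mu(z)-\mu(z')\leq L(z-z')$ for $-S\leq z'\leq z\leq S$, where $\kappa>0$.
\end{assume}
\begin{assume}\label{ass:3}
There is an unknown probability kernel $\{P_z\}_{|z|\leq S}$ such that, given the past, $\D_t$ and the agent's random choices, $y_t$ has distribution $P_{\x_t^\top\bt_*}$. Each $P_z$ has mean $\mu(z)$ and satisfies $\int|y|^{1+\epsilon}P_z(\mathrm{d}y)\leq u$, where $\epsilon\in(0,1]$ and $u$ are known.
\end{assume}

Assumption~\ref{ass:3} is stronger than the conditional moment assumptions used in earlier analyses. It does not require a density, symmetry, or any continuity or monotonicity of $z\mapsto P_z$.

Let $\nu=u^{\frac1{1+\epsilon}}$. Replacing $y_t$ by $y_t/\nu$ and $\bt_*$ by $\kappa\bt_*/\nu$ turns $(u,\kappa,L,S)$ into $(1,1,L/\kappa,\kappa S/\nu)$ and divides the regret by $\nu$. \emph{We therefore assume $u=\kappa=1$ from now on.} Then $|\mu|\leq1$ by Jensen's inequality, and hence $S\leq1$.

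\subsection{Online Estimation}
Both algorithms estimate a vector $\bph_*$ in a compact convex set $\Theta\subset\R^n$. The first $d$ coordinates of $\bph_*$ form $\bt_*$, and those of the estimate $\hat\bph_t$ are denoted by $\hat\bt_t$. Arms are padded with zeros when $n>d$. Each round produces a direction $\ba_t\in\R^n$ and a residual $\zeta_t\in\R$. Starting from $\V_1=\mathbf I_n$, we apply the ONS update
\begin{equation}\label{ons}
\V_{t+1}=\V_t+\tfrac12\ba_t\ba_t^\top,\qquad
\hat\bph_{t+1}=\argmin_{\bph\in\Theta}\ \tfrac12\norm{\bph-\hat\bph_t}_{\V_{t+1}}^2-\zeta_t\ba_t^\top\bph .
\end{equation}
The confidence region is
\begin{equation}\label{region}
\CR_t=\big\{\bph:\norm{\bph-\hat\bph_t}_{\V_t}^2\leq\gamma\big\},\qquad \gamma=\gamma_n=200(n+\ln T)\ln(2T).
\end{equation}
To get a coarse estimate, both algorithms use a weighted form of the truncated update of \citet{Xue:2023}. We call it a \emph{direct step}. The agent plays $\x_t=\argmax_{\x\in\D_t}\norm{\x}_{\V_t^{-1}}$ and sets
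\begin{equation}\label{direct}
b=\norm{\x_t}_{\V_t^{-1}},\qquad \ba_t=b^{\frac q2-1}\x_t,\qquad \zeta_t=b^{\frac q2-1}\big([y_t]_b-\mu(\x_t^\top\hat\bt_t)\big).
\end{equation}

\subsection{Dithered Comparison}
Our first algorithm, Confidence Region with Dithered Comparison (CRDC), is given in Algorithm~\ref{alg:CRDC}. To state its guarantee, we need a measure of curvature. Let $\alpha\in[0,1/2]$ and $c\geq1$. We call a compact convex set $\D$ \emph{$(\alpha,c)$-round} if the following holds. For every $\bt$ with $H=\max_{\x,\x'\in\D}(\x-\x')^\top\bt>0$, every maximizer $\hat\x$ of $\x^\top\bt$ over $\D$, every $\x\in\D$ and every $\lambda\in(0,1]$,
\begin{equation}\label{round}
(\hat\x-\x)^\top\bt\leq\lambda H\quad\Longrightarrow\quad \x-\hat\x\in c\lambda^\alpha(\D-\D).
\end{equation}
This property is invariant under invertible affine maps, and every compact convex set is $(0,1)$-round. The $\ell_r$ ball with $r\geq2$ is $(1/r,2)$-round (Lemma~\ref{lem:ball}), so ellipsoids have $\alpha=1/2$.

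\begin{assume}\label{ass:4}
Each $\D_t$ is convex and $(\alpha,c)$-round, and its range $h_t=\max_{\x,\x'\in\D_t}(\x-\x')^\top\bt_*$ is at least $h>0$. The numbers $\alpha$, $c$ and $h$ are unknown.
\end{assume}
The range compares the best arm with the \emph{worst} one, so there may be arbitrarily close competitors to the best arm. For example, $h=2\varrho\norm{\bt_*}_2$ is valid whenever each $\D_t$ contains a ball of radius $\varrho$.

\begin{algorithm}[tb]
\caption{Confidence Region with Dithered Comparison (CRDC)}
\label{alg:CRDC}
\textbf{Input}: $\epsilon,\mu,S$ and $T$
\begin{algorithmic}[1]
\State Set $n=d$, $\Theta=\{\bt:\norm{\bt}_2\leq S\}$, $\hat\bt_1=\bm0$ and $\V_1=\mathbf I_d$
\For{$t=1,2,\ldots,T$}
\State Let $\hat\x$ and $\check\x$ maximize and minimize $\x^\top\hat\bt_t$ over $\D_t$
\State Set $\be=\hat\x-\check\x$, $H=\be^\top\hat\bt_t$ and $W=\sqrt\gamma\max_{\x\in\D_t}\norm{\x}_{\V_t^{-1}}$
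\If{$H<4W$}
\State Take the direct step \eqref{direct}
\Else
\State With \eqref{twin}, find $\x^\circ=\argmax_{\x\in\D_t}\{w(\x)-\lambda(\x)H/2\}$ and $\x^\bullet=\argmax_{\x\in\D_t}w(\x)$
\State Set $w_t=w(\x^\circ)$
\State If $w_t>0$, choose $(\x,D)\in\{(\x^\circ,w_t),(\x^\bullet,H)\}$ to maximize $D^{q-3}w(\x)^2$
\State With probability $w_t/D$ (zero if $w_t=0$), perform the comparison \eqref{play}--\eqref{pair}
\State Otherwise, play $\hat\x$ and set $\ba_t=\bm0$, $\zeta_t=0$
\EndIf
\State Update $\V_{t+1}$ and $\hat\bt_{t+1}$ by \eqref{ons}
\EndFor
\end{algorithmic}
\end{algorithm}

CRDC takes a direct step when the uncertainty $W$ exceeds a quarter of the predicted range $H$. Otherwise, it knows that the true index decreases along the segment from $\hat\x$ to $\check\x$, and it uses this segment in two ways.

First, every arm $\x$ has a \emph{twin} $\hat\x-\lambda(\x)\be$ on the segment with the same predicted index. We define
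\begin{equation}\label{twin}
\lambda(\x)=\frac{(\hat\x-\x)^\top\hat\bt_t}{H}\in[0,1],\qquad \bv(\x)=\x-\hat\x+\lambda(\x)\be,\qquad w(\x)=\sqrt\gamma\,\norm{\bv(\x)}_{\V_t^{-1}},
\end{equation}
so that $\bv(\x)$ is the difference between $\x$ and its twin, and $\bv(\x)^\top\hat\bt_t=0$. If $\hat\bt_t$ were correct, the two arms would have the same reward distribution. The predicted difference of their truncated means is therefore zero, whatever the family is.

Second, the segment supplies a \emph{dither}. The truncated mean $g_b(z)=\int[y]_bP_z(\mathrm dy)$ may be flat, decreasing or discontinuous at scales below $b$. After averaging over a window of length $4b$, however, it has slope at least $1/2$ at all scales (Lemma~\ref{lem:dither}). Given an arm $\x$ and a depth $D\leq H$, CRDC lets $\x^+=\x$ and $\x^-=\x-\bv(\x)$. It draws a uniform sign $\sigma$ and an independent uniform $\tau\in[0,1]$, and plays
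\begin{equation}\label{play}
\x_t=\frac12\x^\sigma+\frac12\Big(\hat\x-\tau\frac DH\be\Big)\in\D_t.
\end{equation}
It then updates the estimator with
\begin{equation}\label{pair}
b=D/16,\qquad \ba_t=b^{\frac q2-1}\bv(\x)/8,\qquad \zeta_t=b^{\frac q2-1}\sigma[y_t]_b .
\end{equation}

A comparison at depth $D$ costs regret of order $D$ and has noise variance of order $D^{2-q}$. Its information per unit of regret is thus proportional to $D^{q-3}w(\x)^2$. CRDC maximizes this quantity over two options, in the spirit of information-directed sampling \citep{Russo:2014}. The exponent $q-3$ changes sign at $\epsilon=1/2$. For heavier tails, it is better to explore rarely and far from the optimum. This leads to the rate $T^{2/3}$ that is familiar from partial monitoring \citep{Bartok:2014}.

CRDC stores one vector and one matrix. Like the algorithms of \citet{Xue:2023}, it performs one rank-one update and one projection per round. It also maximizes a constant number of convex functions over $\D_t$, of the same type as in \eqref{optimism}. These maximizations take $O(Nd^2)$ operations if $\D_t$ is the convex hull of $N$ given points. The following theorem shows that the confidence region has the same size as for sub-Gaussian rewards, up to logarithmic factors.

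\begin{thm}\label{thm:1}
Suppose that Assumptions~\ref{ass:1}--\ref{ass:3} hold and the arm sets are convex. With probability at least $1-1/T$, CRDC satisfies $\bt_*\in\CR_t$ for all $t\leq T$.
\end{thm}

This confidence region yields our main upper bound.

\begin{thm}\label{thm:2}
Suppose that Assumptions~\ref{ass:1}--\ref{ass:4} hold, and let $k=\min\{q,3-2\alpha\}$. The regret of CRDC satisfies
\begin{equation*}
\E[R(T)]\leq5L\big(24^qc^2\gamma^2\big)^{\frac1k}h^{1-\frac qk}T^{1-\frac1k}+6^qL\gamma^{1+\frac q2}h^{1-q}+2 .
\end{equation*}
In particular, $\E[R(T)]=\widetilde O(d^{\frac2k}h^{1-\frac qk}T^{1-\frac1k})$ for $T\geq(d/h)^q$.
\end{thm}

\noindent\textbf{Remark:} For general convex sets and $\epsilon<1/2$, the bound is $\widetilde O(h^{-\frac{1-2\epsilon}{3\epsilon}}(dT)^{\frac23})$. For ellipsoids, it is $\widetilde O(h^{-\frac{1-\epsilon}{2\epsilon}}d\sqrt T)$. At $\epsilon=0.1$, for instance, the exponent of $T$ drops from $0.91$ to $2/3$ and $1/2$, respectively. Nothing is lost when the range is small. Without any condition on $h_t$, the same proof gives $\widetilde O(d^{\frac{1+3\epsilon}{2+2\epsilon}}T^{\frac1{1+\epsilon}})$ on convex sets, which is the rate of \citet{Tajdini:2025}.

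\subsection{Slope Learning}
A finite arm set offers neither twins nor a dither. Our second algorithm, Confidence Region with Slope Learning (CRSL), handles arbitrary arm sets and is given in Algorithm~\ref{alg:CRSL}. It replaces Assumption~\ref{ass:4} with smoothness of the family.

\begin{assume}\label{ass:5}
There are a random variable $\xi$ and a measurable function $F$, both unknown, such that $F(z,\xi)\sim P_z$ for all $|z|\leq S$. The function $F(\cdot,\xi)$ is twice continuously differentiable, and for a known $A\geq1$,
\begin{equation*}
\max\big\{|\partial_zF|,\ |\partial_z^2F|\big\}\leq A\big(1+|F|^{1+\epsilon/2}\big).
\end{equation*}
\end{assume}
Such a bound holds for $y=\mu(z)+\varsigma(z)\xi$ whenever $\mu$ and $\varsigma>0$ are twice continuously differentiable, whatever the distribution of $\xi$. It also holds for Pareto and log-normal rewards whose scale and shape are twice continuously differentiable in $z$, since both derivatives are then $O(F(1+\ln^2F))$. For a smooth family, truncation at a \emph{constant} level preserves the order of the arms.

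\begin{lem}\label{lem:smooth}
Suppose that Assumptions~\ref{ass:2}, \ref{ass:3} and \ref{ass:5} hold. Let $K=(4A)^{2/\epsilon}$, $M=4A^2(1+(2K)^{1+\epsilon/2})^2$ and
\begin{equation*}
\psi(y)=2\int_0^y\varphi(s)\,\mathrm ds,\qquad \varphi(s)=\min\big\{1,\max\{0,2-|s|/K\}\big\}.
\end{equation*}
Then $|\psi|\leq M$, and $g(z)=\int\psi(y)P_z(\mathrm dy)$ has an $M$-Lipschitz derivative with $1\leq g'\leq M$.
\end{lem}

The function $g$ is unknown. To use a comparison of two arms with different predicted indices, the agent needs the slope $g'$ to an accuracy of about $1/\sqrt\gamma$, and CRSL learns it together with $\bt_*$. Let $B$ be the smallest positive integer with $B\geq8M^2\sqrt{\gamma_{d+B}}$. Solving this quadratic inequality gives $B=O(M^2\sqrt{d\ln T}+M^4\ln T)$. Split $[-S,S]$ into $B$ equal intervals with midpoints $z_1,\ldots,z_B$, and set
\begin{equation*}
\beta_j=\frac1{g'(z_j)},\qquad \bph_*=(\bt_*,\beta_1,\ldots,\beta_B)\ \in\ \Theta=\{\bt:\norm{\bt}_2\leq S\}\times[1/M,1]^B .
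\end{equation*}
We write $\hat\beta_{t,j}$ for the corresponding coordinates of $\hat\bph_t$. Let $\hat\x$ be the greedy arm, let the $j$-th interval contain $\hat\x^\top\hat\bt_t$, and let $\be_j$ be the $j$-th unit vector of $\R^B$. In place of \eqref{twin}, CRSL uses
\begin{equation}\label{twin2}
\lambda(\x)=\frac{(\hat\x-\x)^\top\hat\bt_t}{\hat\beta_{t,j}},\qquad \bv(\x)=\big(\x-\hat\x,\ \lambda(\x)\be_j\big),\qquad w(\x)=\sqrt\gamma\,\norm{\bv(\x)}_{\V_t^{-1}} .
\end{equation}
Again $\bv(\x)^\top\hat\bph_t=0$, so the extra coordinate plays the role of the segment in CRDC.

\begin{algorithm}[tb]
\caption{Confidence Region with Slope Learning (CRSL)}
\label{alg:CRSL}
\textbf{Input}: $\epsilon,\mu,S,A$ and $T$
\begin{algorithmic}[1]
\State Set $n=d+B$, $\hat\bph_1=(\bm0,1,\ldots,1)$ and $\V_1=\mathbf I_n$
\For{$t=1,2,\ldots,T$}
\If{$\sqrt\gamma\max_{\x\in\D_t}\norm{\x}_{\V_t^{-1}}>1/B$}
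\State Take the direct step \eqref{direct}
\Else
\State Let $\hat\x=\argmax_{\x\in\D_t}\x^\top\hat\bt_t$ and $\D_t'=\{\x\in\D_t:(\hat\x-\x)^\top\hat\bt_t\leq2/B\}$
\State With \eqref{twin2}, find $\x^\circ=\argmax_{\x\in\D_t'}\{w(\x)-\lambda(\x)/M\}$ and set $w_t=w(\x^\circ)$
\State Draw a uniform sign $\sigma$, and play $\x^\circ$ if $\sigma=1$ and $\hat\x$ otherwise
\State Set $\ba_t=\bv(\x^\circ)/(3M)$ and $\zeta_t=\big(2\sigma\psi(y_t)+\lambda(\x^\circ)\big)/(3M)$
\EndIf
\State Update $\V_{t+1}$ and $\hat\bph_{t+1}$ by \eqref{ons}
\EndFor
\end{algorithmic}
\end{algorithm}

The product of an unknown slope and $\bt_*$ is bilinear, and ONS does not apply to it directly. We therefore learn the \emph{inverse} slope, which moves the unknown factor to the side of the response, as in transformation models \citep{Box:1964}. The expected residual then equals a positive multiple of $\ba_t^\top(\bph_*-\hat\bph_t)$, and ONS does not need to know the multiple. The remaining error is a small fraction of the gap between the two arms, a type of misspecification studied for SLB by \citet{Liu:2023}. The cost per round is that of ONS in dimension $n=O(d+M^4\ln T)$, plus $O(Nn^2)$ operations for $N$ arms.

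\begin{thm}\label{thm:3}
Suppose that Assumptions~\ref{ass:1}--\ref{ass:3} and \ref{ass:5} hold. With probability at least $1-1/T$, CRSL satisfies $\bph_*\in\CR_t$ for all $t\leq T$.
\end{thm}

From this we obtain the following regret bound.

\begin{thm}\label{thm:4}
Suppose that Assumptions~\ref{ass:1}--\ref{ass:3} and \ref{ass:5} hold. The regret of CRSL satisfies
\begin{equation*}
\E[R(T)]\leq9LM^2\gamma\sqrt T+2\gamma\big(B\sqrt\gamma\big)^q+2=\widetilde O\big(d\sqrt T+d^{q+1}\big).
\end{equation*}
\end{thm}

\noindent\textbf{Remark:} Theorem~\ref{thm:4} places no condition on the shape or the range of the arm sets. Its leading term is optimal in $d$ and $T$ up to logarithmic factors, because Gaussian noise satisfies Assumption~\ref{ass:5} and already forces regret $\Omega(d\sqrt T)$ \citep[Chapter~24]{Lattimore:2020}. For the asymmetric Pareto rewards with infinite variance that it covers, the guarantee of \citet{Xue:2023} is $\widetilde O(dT^{\frac1{1+\epsilon}})$.

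\section{Lower Bounds}\label{sec:lower}
This section shows first that CRDC is optimal, and then that its assumptions are needed. Both results use the identity link, $S=1/4$, and the following family $\{P^\circ_z\}$, which depends only on $\epsilon$. With $Z$ a standard exponential variable,
\begin{equation}\label{hard}
y=\begin{cases}\frac12\,\mathrm{sign}(z)\,|2z|^{1-q}Z&\text{with probability }|2z|^q,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Its mean is $z$. Since $(q-1)(1+\epsilon)=q$, we have $\E|y|^{1+\epsilon}\leq\E(Z/2)^{1+\epsilon}\leq2^{-(1+\epsilon)/2}$. Hence Assumptions~\ref{ass:2} and \ref{ass:3} hold with $u=\kappa=L=1$.

\begin{thm}\label{thm:5}
Let $\epsilon\in(0,1]$, $\alpha\in[0,1/2]$, $d\geq2$, $0<h\leq1/36$ and $T\geq d^2h^{-q}$. There is a fixed $(\alpha,2)$-round arm set, which is an ellipsoid if $\alpha=1/2$, with the following property. For every algorithm there is a $\bt_*$ such that Assumptions~\ref{ass:1}--\ref{ass:4} hold with the rewards \eqref{hard}, and
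\begin{equation*}
\E[R(T)]\geq c_\epsilon\,d^{\frac2k}h^{1-\frac qk}T^{1-\frac1k},\qquad k=\min\{q,3-2\alpha\},
\end{equation*}
where $c_\epsilon>0$ depends only on $\epsilon$.
\end{thm}

Theorems~\ref{thm:2} and \ref{thm:5} show that \eqref{rate} is the minimax rate for $T\geq(d/h)^q$. The next theorem identifies what makes the improvement over $T^{\frac1{1+\epsilon}}$ possible.

\begin{thm}\label{thm:6}
Let $d=2$, $\alpha=0$ and $h=1/36$. Remove from Assumptions~\ref{ass:1}--\ref{ass:4} any one of the following: (i) the condition $h_t\geq h$; (ii) the convexity of the arm sets; (iii) the condition that the reward distribution depends on the arm only through its index, while keeping its mean and moment bound. Then every algorithm has expected regret $\Omega(T^{\frac1{1+\epsilon}})$ on some instance.
\end{thm}

\noindent\textbf{Remark:} The instance for (ii) has three arms, and the triangle they span satisfies Assumption~\ref{ass:4}. On this triangle, every algorithm that plays only vertices has worst-case regret $\Omega(T^{\frac1{1+\epsilon}})$. This includes the optimistic rule \eqref{optimism} with any confidence region, if ties are broken in favor of vertices. For $\epsilon<1/2$, a better estimator alone therefore cannot reach the optimal rate.

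\section{Conclusion and Future Work}
We have shown that the index structure of a generalized linear model reduces the cost of heavy tails. On convex arm sets with a constant range, the minimax exponent of $T$ is $\min\{\frac1{1+\epsilon},\frac23\}$, and it falls to $\frac12$ as the sets become rounder. CRDC attains these rates online, with the optimal dependence on the dimension. For smooth families, CRSL attains the leading term $\widetilde O(d\sqrt T)$ on arbitrary arm sets without symmetry.

Our results are theoretical and the constants are not optimized. They grow exponentially in $1/\epsilon$, and the additive terms are polynomials in $d$ whose degree grows with $1/\epsilon$. It remains open to find the minimax rate for $T<(d/h)^q$, and to attain \eqref{rate} without knowing $\epsilon$ and $u$.

\newpage
\appendix
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Proof of Theorem \ref{thm:1}}
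The proof has three parts. The first gives conditions under which the update \eqref{ons} keeps $\bph_*$ in the confidence region. The other two verify these conditions for direct steps and for comparisons.

\subsection{General Upper Bound of ONS}
Let $\mathcal H_t$ be the $\sigma$-field generated by the first $t-1$ rounds and $\D_t$. Let $\F_t\supseteq\mathcal H_t$ also include the coin that decides whether CRDC performs a comparison in round $t$, but not $\sigma$, $\tau$ or $y_t$. For CRSL, let $\F_t=\mathcal H_t$. Then $\ba_t$ is $\F_t$-measurable. We write
\begin{equation*}
\E_t[\cdot]=\E[\cdot|\F_t],\qquad s_t=\norm{\ba_t}_{\V_t^{-1}},\qquad \Delta_t=\ba_t^\top(\bph_*-\hat\bph_t).
\end{equation*}

\begin{lem}\label{lem:ons}
Suppose that $\bph_*\in\Theta$, $\norm{\hat\bph_1-\bph_*}_2^2\leq n$ and $\norm{\ba_t}_2\leq1$ for all $t$. Then
\begin{equation}\label{potential}
\sum_{t=1}^Ts_t^2\leq4n\ln(2T)\leq\gamma .
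\end{equation}
Suppose further that whenever $\bph_*\in\CR_t$,
\begin{equation}\label{cond}
s_t|\zeta_t|\leq2,\qquad \E_t[\zeta_t^2]\leq4,\qquad \Delta_t\E_t[\zeta_t]\geq\Delta_t^2-|\Delta_t|s_t .
\end{equation}
Then with probability at least $1-1/T$, $\bph_*\in\CR_t$ for all $t\leq T$.
\end{lem}

\textbf{Proof.} The first claim is the elliptical potential argument \citep{Abbasi:2011}. Since $s_t\leq1$, we have $s_t^2\leq4\ln(1+s_t^2/2)=4\ln(\det\V_{t+1}/\det\V_t)$. Summing and using $\det\V_{T+1}\leq(2T)^n$ gives \eqref{potential}.

Let $\Phi_t=\norm{\hat\bph_t-\bph_*}_{\V_t}^2$. The point $\hat\bph_{t+1}$ is the projection of $\hat\bph_t+\zeta_t\V_{t+1}^{-1}\ba_t$ onto $\Theta$ in the norm $\norm{\cdot}_{\V_{t+1}}$. The projection does not increase the distance to $\bph_*$, and $\V_{t+1}\succeq\V_t$. Therefore
\begin{equation}\label{recursion}
\Phi_{t+1}\leq\Phi_t+\tfrac12\Delta_t^2+X_t,\qquad X_t=-2\Delta_t\zeta_t+s_t^2\zeta_t^2 .
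\end{equation}
Suppose $\Phi_t\leq\gamma$. Then $|\Delta_t|\leq\sqrt\gamma s_t$. Using \eqref{cond} and $\gamma\geq400$, we get
\begin{gather*}
X_t\leq4\sqrt\gamma+4\leq5\sqrt\gamma,\qquad \E_t[X_t^2]\leq8(\Delta_t^2+s_t^2)\E_t[\zeta_t^2]\leq32(\Delta_t^2+s_t^2),\\
\E_t[X_t]\leq-2\Delta_t^2+2|\Delta_t|s_t+4s_t^2\leq-\Delta_t^2+5s_t^2 .
\end{gather*}
Let $\eta=1/(5\sqrt\gamma)$, so that $32\eta\leq1/2$. Since $e^x\leq1+x+x^2$ for $x\leq1$,
\begin{equation*}
\E_t[e^{\eta X_t}]\leq\exp\big(\eta\E_t[X_t]+\eta^2\E_t[X_t^2]\big)\leq\exp\big(\eta(-\tfrac12\Delta_t^2+6s_t^2)\big).
\end{equation*}
Hence $\exp(\eta\sum_{i\leq t}\I_{\Phi_i\leq\gamma}(X_i+\frac12\Delta_i^2-6s_i^2))$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $T$ with probability at least $1-1/T$. On this event, if $\Phi_1,\ldots,\Phi_t\leq\gamma$, then summing \eqref{recursion} gives
\begin{equation*}
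\Phi_{t+1}\leq n+6\sum_{i\leq t}s_i^2+5\sqrt\gamma\ln T\leq25n\ln(2T)+\gamma/2\leq\gamma .
\end{equation*}
Since $\Phi_1\leq n\leq\gamma$, induction finishes the proof. $\hfill\square$

\subsection{Direct Steps}
The threshold in \eqref{clip} is $b^{1-q}=b^{-1/\epsilon}$. Thus $|y-[y]_b|\leq b|y|^{1+\epsilon}$ and $[y]_b^2\leq b^{2-q}|y|^{1+\epsilon}$. For all $|z|\leq S$, the function $g_b(z)=\int[y]_bP_z(\mathrm dy)$ therefore satisfies
\begin{equation}\label{bias}
|g_b(z)-\mu(z)|\leq b,\qquad \int[y]_b^2P_z(\mathrm dy)\leq b^{2-q}.
\end{equation}

\begin{lem}\label{lem:direct}
A direct step satisfies $\norm{\ba_t}_2\leq1$, $s_t^2=b^q$ and \eqref{cond}.
\end{lem}

\textbf{Proof.} The arm set contains a nonzero arm and $\V_t\succeq\mathbf I_n$, so $0<b\leq1$. The first two claims then follow from \eqref{direct}. Since $|\mu|\leq1\leq b^{1-q}$, we have $|\zeta_t|\leq2b^{-q/2}=2/s_t$. By \eqref{bias} and Minkowski's inequality, $\E_t[\zeta_t^2]\leq b^{q-2}(b^{1-q/2}+1)^2\leq4$. Finally, Assumption~\ref{ass:2} gives
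\begin{equation*}
b^{\frac q2-1}\big(\mu(\x_t^\top\bt_*)-\mu(\x_t^\top\hat\bt_t)\big)=\chi\Delta_t\quad\text{for some }\chi\geq1 .
\end{equation*}
By \eqref{bias}, $|\E_t[\zeta_t]-\chi\Delta_t|\leq b^{q/2}=s_t$, which implies the last condition in \eqref{cond}. $\hfill\square$

\subsection{Dithered Comparisons}
The next lemma shows that dithering turns a uniform bound on the bias into a bound on the slope.

\begin{lem}\label{lem:dither}
Let $\ell\geq4b$ and $G(z)=\int_0^1g_b(z-\tau\ell)\,\mathrm d\tau$. If $-S+\ell\leq z'\leq z\leq S$, then $G(z)-G(z')\geq(z-z')/2$.
\end{lem}

\textbf{Proof.} The function $g_b$ is bounded and measurable, and $G(z)=\frac1\ell\int_{z-\ell}^zg_b(s)\,\mathrm ds$. By \eqref{bias} and Assumption~\ref{ass:2},
\begin{equation*}
G(z)-G(z')=\frac1\ell\int_{z'}^z\big(g_b(s)-g_b(s-\ell)\big)\mathrm ds\geq\frac{\ell-2b}{\ell}(z-z')\geq\frac{z-z'}2 .
\end{equation*}
This proves the lemma. $\hfill\square$

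Consider a round of CRDC without a direct step, so that $H\geq4W>0$. Each $\bv(\x)$ is a difference of two arms, and $H\leq2S\leq2$. Hence
\begin{equation}\label{basic}
\norm{\bv(\x)}_2\leq2,\qquad w(\x)\leq2W\leq H/2\qquad\text{for all }\x\in\D_t .
\end{equation}
Both options $(\x,D)$ thus satisfy $w(\x)\leq D\leq H$. It follows that the arm \eqref{play} lies in $\D_t$, that $b\leq1/8$, and that $\norm{\ba_t}_2\leq1$.

Now suppose $\bt_*\in\CR_t$. By the Cauchy-Schwarz inequality, $|\x^\top(\bt_*-\hat\bt_t)|\leq W\leq H/4$ for all $\x\in\D_t$. Together with $\bv(\x)^\top\hat\bt_t=0$, this gives
\begin{equation}\label{good}
\tfrac12H\leq\be^\top\bt_*\leq h_t\leq\tfrac32H,\qquad |\bv(\x)^\top\bt_*|\leq w(\x)\quad\text{for all }\x\in\D_t .
\end{equation}

If CRDC plays $\hat\x$ without a comparison, then \eqref{cond} is trivial. In a comparison with the option $(\x,D)$, we have
\begin{equation}\label{st}
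s_t=b^{\frac q2-1}\frac{w(\x)}{8\sqrt\gamma}\leq b^{\frac q2},
\end{equation}
because $w(\x)\leq D=16b$ and $\gamma\geq4$. Moreover, $|\zeta_t|\leq b^{-q/2}$, and $\E_t[\zeta_t^2]\leq1$ by \eqref{bias}. This verifies the first two conditions in \eqref{cond}.

The index of the arm \eqref{play} is $z^\sigma-\tau\ell$, where
\begin{equation*}
z^\pm=\tfrac12(\x^\pm+\hat\x)^\top\bt_*,\qquad \ell=\frac{D}{2H}\be^\top\bt_*\geq\frac D4=4b .
\end{equation*}
All these indices belong to $[-S,S]$, and $z^+-z^-=\frac12\bv(\x)^\top\bt_*=\frac12\bv(\x)^\top(\bt_*-\hat\bt_t)$. By Lemma~\ref{lem:dither}, there is a $\chi\geq1$ such that
\begin{equation*}
\E_t[\zeta_t]=b^{\frac q2-1}\,\frac{G(z^+)-G(z^-)}2=\chi\,b^{\frac q2-1}\,\frac{\bv(\x)^\top(\bt_*-\hat\bt_t)}8=\chi\Delta_t .
\end{equation*}
So the third condition holds as well. Since $\norm{\hat\bt_1-\bt_*}_2\leq1$, Lemmas~\ref{lem:ons} and \ref{lem:direct} finish the proof of Theorem~\ref{thm:1}.

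\section{Proof of Theorem \ref{thm:2}}
The regret of a single round is at most $2$. By Theorem~\ref{thm:1}, the rounds with $\bt_*\notin\CR_t$ contribute at most $2$ to the expected regret. Among the rounds with $\bt_*\in\CR_t$, let $\mathcal T_1$ contain those with a direct step and $\mathcal T_2$ the others. Membership of $t$ in either set is $\mathcal H_t$-measurable. Let $r_t=(\tilde\x_t-\x_t)^\top\bt_*$, so that the regret of round $t$ is at most $Lr_t$.

For $t\in\mathcal T_1$, we have $r_t\leq h_t\leq H+2W\leq6W=6\sqrt\gamma\,b$ and $s_t^2=b^q$. By \eqref{potential} and $h_t\geq h$,
\begin{equation}\label{T1}
\sum_{t\in\mathcal T_1}h_t^q\leq6^q\gamma^{1+\frac q2},\qquad\text{and so}\qquad \sum_{t\in\mathcal T_1}r_t\leq6^q\gamma^{1+\frac q2}h^{1-q}.
\end{equation}
For the rounds in $\mathcal T_2$, we first bound the instantaneous regret.

\begin{lem}\label{lem:regret}
If $t\in\mathcal T_2$, then $\lambda(\x^\circ)\leq2w_t/H$ and $\E[r_t|\mathcal H_t]\leq5w_t$.
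\end{lem}

\textbf{Proof.} The objective that defines $\x^\circ$ is zero at $\hat\x$, which gives the first claim. By \eqref{twin}, \eqref{good} and the choice of $\x^\circ$,
\begin{equation*}
(\tilde\x_t-\hat\x)^\top\bt_*=\bv(\tilde\x_t)^\top\bt_*-\lambda(\tilde\x_t)\be^\top\bt_*\leq w(\tilde\x_t)-\lambda(\tilde\x_t)H/2\leq w_t .
\end{equation*}
Thus $r_t\leq w_t$ if there is no comparison. In a comparison with $D=H$, we have $r_t\leq h_t\leq3D/2$. In a comparison with $D=w_t$, we have
\begin{equation*}
(\hat\x-\x^\pm)^\top\bt_*\leq\lambda(\x^\circ)\be^\top\bt_*+w_t\leq4w_t,
\end{equation*}
and \eqref{play} gives $r_t\leq w_t+2w_t+\frac34w_t\leq4D$. A comparison has probability $w_t/D$, so $\E[r_t|\mathcal H_t]\leq w_t+4w_t$. $\hfill\square$

Next, we show that a round with a large $w_t$ uses a large part of the budget \eqref{potential}.

\begin{lem}\label{lem:info}
If $t\in\mathcal T_2$, then $w_t^q\leq16^q\gamma\,\E[s_t^2|\mathcal H_t]$ and $w_t^kh^{q-k}\leq24^qc^2\gamma\,\E[s_t^2|\mathcal H_t]$.
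\end{lem}

\textbf{Proof.} We may assume $w_t>0$. By \eqref{st} and the choice of $(\x,D)$,
\begin{equation}\label{info}
\E[s_t^2|\mathcal H_t]=\frac{w_t}D\Big(\frac D{16}\Big)^{q-2}\frac{w(\x)^2}{64\gamma}=\frac4{16^q\gamma}\max\big\{w_t^q,\ w_tH^{q-3}w(\x^\bullet)^2\big\}.
\end{equation}
This gives the first claim. For the second, apply \eqref{round} to $\hat\bt_t$ and $\x^\circ$ with $\lambda=2w_t/H$. This is allowed by Lemma~\ref{lem:regret}, and $\lambda\leq1$ by \eqref{basic}. We obtain $\x',\x''\in\D_t$ with $\x^\circ-\hat\x=c\lambda^\alpha(\x'-\x'')$. The map $\bv$ is affine and $\bv(\hat\x)=\bm0$, so $\bv(\x^\circ)=c\lambda^\alpha(\bv(\x')-\bv(\x''))$. Consequently,
\begin{equation*}
w_t\leq2c\lambda^\alpha w(\x^\bullet)\leq3c\,(w_t/H)^\alpha w(\x^\bullet).
\end{equation*}
The maximum in \eqref{info} is therefore at least
\begin{equation*}
\max\Big\{w_t^q,\ \frac{w_t^{3-2\alpha}H^{q-3+2\alpha}}{9c^2}\Big\}\geq\frac{w_t^kH^{q-k}}{9c^2}\geq\Big(\frac23\Big)^{q-2}\frac{w_t^kh^{q-k}}{9c^2}.
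\end{equation*}
The last step uses $H\geq2h/3$ from \eqref{good} and $2\leq k\leq q$. Substituting into \eqref{info} finishes the proof. $\hfill\square$

By Lemma~\ref{lem:regret}, H\"older's inequality, Lemma~\ref{lem:info} and \eqref{potential},
\begin{equation*}
\E\Big[\sum_{t\in\mathcal T_2}r_t\Big]\leq5T^{1-\frac1k}\Big(\E\Big[\sum_{t\in\mathcal T_2}w_t^k\Big]\Big)^{\frac1k}\leq5T^{1-\frac1k}\big(24^qc^2\gamma^2h^{k-q}\big)^{\frac1k}.
\end{equation*}
Together with \eqref{T1}, this proves the explicit bound. If $Th^q\geq d^q$, then $k\geq2$ gives
\begin{equation*}
d^{\frac2k}h^{1-\frac qk}T^{1-\frac1k}=h^{1-q}d^{\frac2k}(Th^q)^{1-\frac1k}\geq h^{1-q}d^{\,q-\frac{q-2}k}\geq h^{1-q}d^{1+\frac q2}.
\end{equation*}
Since $\gamma=\widetilde O(d)$ and $h\leq2$, the first term of the bound dominates up to logarithmic factors. This finishes the proof of Theorem~\ref{thm:2}.

For the remark after the theorem, note that the first inequalities in \eqref{T1} and in Lemma~\ref{lem:info} do not involve $h$. H\"older's inequality with exponent $q$ then gives $\E[R(T)]\leq L(6\gamma^{\frac12+\frac1q}+80\gamma^{\frac2q})T^{\frac1{1+\epsilon}}+2$, where $\frac2q\leq\frac12+\frac1q=\frac{1+3\epsilon}{2+2\epsilon}$.

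\section{Proof of Theorem \ref{thm:3}}
We apply Lemma~\ref{lem:ons}, using Lemma~\ref{lem:smooth}, which is proved in Appendix~\ref{app:smooth}. We have $\bph_*\in\Theta$ and $\norm{\hat\bph_1-\bph_*}_2^2\leq1+B\leq n$. Direct steps are covered by Lemma~\ref{lem:direct}.

In any other round, $0\leq\lambda(\x^\circ)\leq2M/B\leq1$. Hence $\norm{\bv(\x^\circ)}_2\leq3$, $\norm{\ba_t}_2\leq1$ and $|\zeta_t|\leq1$. These bounds imply the first two conditions in \eqref{cond}. For the third, we need the following lemma.

\begin{lem}\label{lem:local}
Consider a round of CRSL without a direct step, and suppose $\bph_*\in\CR_t$. Let $z^+=(\x^\circ)^\top\bt_*$ and $z^-=\hat\x^\top\bt_*$. Then
\begin{equation*}
|z^\pm-z_j|\leq4/B,\qquad |z^+-z^-|\leq2Mw_t,\qquad \tilde\x_t^\top\bt_*-z^-\leq w_t .
\end{equation*}
\end{lem}

\textbf{Proof.} Since there is no direct step, $|\x^\top(\bt_*-\hat\bt_t)|\leq1/B$ for all $\x\in\D_t$. The first claim follows from $\x^\circ\in\D_t'$ and $|\hat\x^\top\hat\bt_t-z_j|\leq1/B$. It also follows that $\tilde\x_t\in\D_t'$. By \eqref{twin2} and $\bv(\x)^\top\hat\bph_t=0$, every arm satisfies
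\begin{equation}\label{identity}
(\x-\hat\x)^\top\bt_*=\bv(\x)^\top\bph_*-\lambda(\x)\beta_j,\qquad |\bv(\x)^\top\bph_*|\leq w(\x).
\end{equation}
The objective that defines $\x^\circ$ is zero at $\hat\x$, so $\lambda(\x^\circ)\leq Mw_t$. With $\beta_j\leq1$, \eqref{identity} gives the second claim. With $\beta_j\geq1/M$, it gives $(\tilde\x_t-\hat\x)^\top\bt_*\leq w(\tilde\x_t)-\lambda(\tilde\x_t)/M\leq w_t$. $\hfill\square$

In such a round, $3M\E_t[\zeta_t]=g(z^+)-g(z^-)+\lambda(\x^\circ)$. By Lemmas~\ref{lem:smooth} and \ref{lem:local} and the choice of $B$,
\begin{equation*}
\big|g(z^+)-g(z^-)-g'(z_j)(z^+-z^-)\big|\leq\frac{4M}B\cdot2Mw_t\leq\frac{w_t}{\sqrt\gamma}=3Ms_t .
\end{equation*}
Since $g'(z_j)\beta_j=1$, \eqref{identity} shows that
\begin{equation*}
g'(z_j)(z^+-z^-)+\lambda(\x^\circ)=g'(z_j)\,\bv(\x^\circ)^\top\bph_*=3Mg'(z_j)\Delta_t .
\end{equation*}
Therefore $|\E_t[\zeta_t]-g'(z_j)\Delta_t|\leq s_t$. As $g'(z_j)\geq1$, the third condition in \eqref{cond} holds. This finishes the proof of Theorem~\ref{thm:3}.

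\section{Proof of Theorem \ref{thm:4}}
In a direct step of CRSL, $s_t^2=b^q>(B\sqrt\gamma)^{-q}$. By \eqref{potential}, there are at most $\gamma(B\sqrt\gamma)^q$ such steps, and each costs at most $2$. On the event of Theorem~\ref{thm:3}, Lemma~\ref{lem:local} bounds the regret of any other round by
\begin{equation*}
L(w_t+2Mw_t)\leq3LMw_t=9LM^2\sqrt\gamma\,s_t .
\end{equation*}
By the Cauchy-Schwarz inequality and \eqref{potential}, $\sum_ts_t\leq\sqrt{\gamma T}$. The failure event adds at most $2$ to the expected regret. Finally, $\gamma=\widetilde O(d)$ and $B=\widetilde O(\sqrt d)$. This finishes the proof of Theorem~\ref{thm:4}.

\section{Proof of Theorem \ref{thm:5}}
We use Assouad's method \citep[see][Chapter~24]{Lattimore:2020}, and bound the information gathered by an algorithm in terms of its regret. Below, $C_1,C_2,C_3\geq1$ depend only on $\epsilon$. We begin with two lemmas.

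\begin{lem}\label{lem:ball}
For $2\leq r<\infty$, the unit $\ell_r$ ball is $(1/r,2)$-round.
\end{lem}

\textbf{Proof.} Scale $\bt$ to have dual norm $1$, so that $H=2$. If $(\hat\x-\x)^\top\bt\leq2\lambda$, then $\norm{(\x+\hat\x)/2}_r\geq1-\lambda$. The inequality of \citet{Clarkson:1936} states that $\norm{\frac{\x+\hat\x}2}_r^r+\norm{\frac{\x-\hat\x}2}_r^r\leq\frac12(\norm{\x}_r^r+\norm{\hat\x}_r^r)$. Hence $\norm{(\x-\hat\x)/2}_r^r\leq1-(1-\lambda)^r\leq r\lambda$. The claim follows because $\D-\D$ is the ball of radius $2$ and $r^{1/r}\leq3/2$. $\hfill\square$

\begin{lem}\label{lem:kl}
If $z,z'\in[-1/4,0)$ and $z'/z\in[1/5,5]$, then $\KL(P_z^\circ\|P_{z'}^\circ)\leq C_1|z|^{q-2}(z-z')^2$.
\end{lem}

\textbf{Proof.} Let $\chi=z'/z$, $\pi=|2z|^q$ and $\pi'=\pi\chi^q\leq1/4$. The indicator of $y\neq0$ contributes a divergence of at most $(\pi-\pi')^2/(\pi'(1-\pi'))$. Given $y\neq0$, the variable $-y$ is exponential under both distributions, and the ratio of the two means is $x=\chi^{q-1}$. The conditional divergence is $x-1-\ln x\leq(x-1)^2/x$. By the chain rule,
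\begin{equation*}
\KL(P_z^\circ\|P_{z'}^\circ)\leq\pi\Big(\frac{4(1-\chi^q)^2}{3\chi^q}+\frac{(1-\chi^{q-1})^2}{\chi^{q-1}}\Big)\leq C_1|z|^q(1-\chi)^2,
\end{equation*}
since powers of $\chi$ are Lipschitz and bounded away from zero on $[1/5,5]$. $\hfill\square$

\subsection{Construction}
Let $m=d-1$ and $r=1/\alpha$, and let $\rho\in(0,1]$ be chosen later. Define
\begin{equation*}
\mathcal K=\Big\{\bp=(p_0,\ldots,p_m):\ |p_0|^r+\frac1m\sum_{i=1}^m|p_i|^r\leq1\Big\},
\end{equation*}
with $\mathcal K=[-1,1]^d$ if $\alpha=0$. For $\bp\in\mathcal K$ and $\bo\in\{-1,1\}^m$, the arms and the parameters are
\begin{equation*}
\x(\bp)=\frac16\Big(p_0-1-3\rho,\ \frac{p_1}{\sqrt m},\ldots,\frac{p_m}{\sqrt m}\Big),\qquad \bt_{\bo}=6h\Big(1,\ \frac{\rho^{1-\alpha}}{\sqrt m}\bo\Big).
\end{equation*}
The index of $\x(\bp)$ under $\bt_{\bo}$ is
\begin{equation*}
z_{\bo}(\bp)=h\Big(p_0-1-3\rho+\frac{\rho^{1-\alpha}}m\sum_{i=1}^m\omega_ip_i\Big).
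\end{equation*}
We have $\norm{\x(\bp)}_2\leq\sqrt{26}/6\leq1$ and $\norm{\bt_{\bo}}_2\leq9h\leq1/4$. The points $(\pm1,0,\ldots,0)$ show that the range is at least $2h$. The arm set is an affine image of an $\ell_r$ ball or a cube, so it is $(\alpha,2)$-round. Thus Assumptions~\ref{ass:1}--\ref{ass:4} hold.

Write $D=1-p_0\in[0,2]$, with the convention $D^0=1$. For $\alpha>0$, the power mean inequality and $1-|p_0|^r\leq rD$ give
\begin{equation}\label{side}
\Big(\frac1m\sum_{i=1}^mp_i^2\Big)^{1/2}\leq\frac32D^\alpha,
\end{equation}
and this also holds for $\alpha=0$. Since $\frac32\rho^{1-\alpha}D^\alpha\leq\frac32\max\{\rho,\sqrt{\rho D}\}\leq D/2+2\rho$, every $\bo$ satisfies
\begin{equation}\label{level}
D/2+\rho\ \leq\ -z_{\bo}(\bp)/h\ \leq\ 3D/2+5\rho .
\end{equation}

Let $\mathrm{gap}_{\bo}(\bp)=\max_{\bp'\in\mathcal K}z_{\bo}(\bp')-z_{\bo}(\bp)$. For $J\subseteq\{1,\ldots,m\}$, H\"older duality gives
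\begin{equation*}
\max_{\bp\in\mathcal K}\Big(p_0+\frac{\rho^{1-\alpha}}m\sum_{i\in J}\omega_ip_i\Big)=\big(1+\rho|J|/m\big)^{1-\alpha}.
\end{equation*}
Let $f_{\bo}(\bp)$ be the fraction of indices $i\in\{1,\ldots,m\}$ with $\omega_ip_i\leq0$. Dropping these terms from $z_{\bo}(\bp)$ can only increase it. Since $(1-\alpha)2^{-\alpha}\geq1/3$, we get
\begin{equation}\label{gap}
\mathrm{gap}_{\bo}(\bp)\geq h\Big((1+\rho)^{1-\alpha}-\big(1+\rho-\rho f_{\bo}(\bp)\big)^{1-\alpha}\Big)\geq\frac{h\rho}3f_{\bo}(\bp).
\end{equation}

\subsection{Information and Regret}
Let $\bo^i$ be $\bo$ with the $i$-th sign flipped, and let $\Lambda=-z_{\bo}(\bp)/h$. By \eqref{level}, we have $\rho\leq\Lambda\leq8$ and $D\leq2\Lambda$, and Lemma~\ref{lem:kl} applies to $z_{\bo}(\bp)$ and $z_{\bo^i}(\bp)$. These two indices differ by $2h\rho^{1-\alpha}|p_i|/m$. Using \eqref{side},
\begin{equation}\label{onestep}
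\frac1m\sum_{i=1}^m\KL\big(P^\circ_{z_{\bo}(\bp)}\big\|P^\circ_{z_{\bo^i}(\bp)}\big)\leq\frac{18C_1h^q}{m^2}\rho^{2-2\alpha}\Lambda^{q-2+2\alpha}\leq\frac{C_2h^q}{m^2}\rho^{k-1}\Lambda .
\end{equation}
For the last step, we bound $\Lambda^{q-3+2\alpha}$ by $\rho^{q-3+2\alpha}$ if $q\leq3-2\alpha$, and by $8^q$ otherwise. The point $(1,0,\ldots,0)$ has index $-3h\rho$, so $\Lambda\leq\mathrm{gap}_{\bo}(\bp)/h+3\rho$.

Fix an algorithm, and let $\mathbb P_{\bo}$ be the distribution of the whole interaction under $\bt_{\bo}$. Let $\bar R$ be the expected regret averaged over $\bo$, and let $\overline{\KL}$ be the average of $\KL(\mathbb P_{\bo}\|\mathbb P_{\bo^i})$ over $\bo$ and $i$. The chain rule and \eqref{onestep} give
\begin{equation}\label{klsum}
\overline{\KL}\leq\frac{C_2h^q}{m^2}\rho^{k-1}\big(\bar R/h+3\rho T\big).
\end{equation}
On the other hand, let $\x(\bp_t)$ be the arm played in round $t$. The events $\{\omega_ip_{t,i}\leq0\}$ and $\{-\omega_ip_{t,i}\leq0\}$ cover the sample space. By Pinsker's inequality,
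\begin{equation*}
\mathbb P_{\bo}\{\omega_ip_{t,i}\leq0\}+\mathbb P_{\bo^i}\{-\omega_ip_{t,i}\leq0\}\geq1-\sqrt{\KL(\mathbb P_{\bo}\|\mathbb P_{\bo^i})/2}.
\end{equation*}
We average over $\bo$ and $i$, and apply Jensen's inequality and \eqref{gap}. This shows that
\begin{equation}\label{assouad}
\overline{\KL}\leq1/2\quad\Longrightarrow\quad\bar R\geq h\rho T/12 .
\end{equation}
Now choose $\rho=(m^2/(8C_2h^qT))^{1/k}$, which is at most $1$ because $Th^q\geq d^2$. If $\bar R\leq h\rho T$, then \eqref{klsum} gives $\overline{\KL}\leq1/2$. So $\bar R\geq h\rho T/12$ holds in every case. Since $m\geq d/2$ and $k\geq2$, some $\bo$ has expected regret at least $c_\epsilon d^{\frac2k}h^{1-\frac qk}T^{1-\frac1k}$. This finishes the proof of Theorem~\ref{thm:5}.

\section{Proof of Theorem \ref{thm:6}}
We use the construction above with $\alpha=0$ and $m=1$, so that $z_\omega(\bp)=h(p_0-1)+h\rho(\omega p_1-3)$. We modify it in one of three ways.
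\begin{itemize}
\item[(i)] Keep only the arms with $p_0=1$. This arm set is convex, and the rewards follow \eqref{hard}.
\item[(ii)] Keep only $\bp\in\{(1,1),(1,-1),(-1,0)\}$. The range is at least $2h$, and the rewards follow \eqref{hard}. The index of the third arm does not depend on $\omega$.
\item[(iii)] Keep all the arms, but let the reward be $y=h(p_0-1)+y'$ with $y'\sim P^\circ_{h\rho(\omega p_1-3)}$. Its mean is $z_\omega(\bp)$. By Minkowski's inequality, $(\E|y|^{1+\epsilon})^{\frac1{1+\epsilon}}\leq2h+2^{-1/2}\leq1$.
\end{itemize}
In each case the optimal arm $\bp=(1,\omega)$ is still available, so \eqref{gap} and \eqref{assouad} remain valid. At any arm, the divergence between the reward distributions under $\omega$ and $-\omega$ is either zero or $\KL(P_z^\circ\|P_{z'}^\circ)$ for some $z,z'\in[-4h\rho,-2h\rho]$. By Lemma~\ref{lem:kl}, it is at most $C_3\rho^q$. Taking $\rho=(2C_3T)^{-1/q}$ gives $\overline{\KL}\leq1/2$. Then \eqref{assouad} yields $\bar R\geq h\rho T/12=\Omega(T^{\frac1{1+\epsilon}})$, which finishes the proof.

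\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}
Let $\bar A=A(1+(2K)^{1+\epsilon/2})$, so that $M=4\bar A^2$ and $\bar A\geq2K\geq2$. The function $\varphi$ takes values in $[0,1]$, is $1/K$-Lipschitz, equals $1$ on $[-K,K]$, and vanishes outside $[-2K,2K]$. In particular, $|\psi|\leq3K\leq M$.

Fix $\xi$. The function $z\mapsto\partial_z\psi(F)=2\varphi(F)\partial_zF$ is absolutely continuous and vanishes where $|F|>2K$. Where $|F|\leq2K$, Assumption~\ref{ass:5} bounds it by $2\bar A\leq M$, and bounds its derivative almost everywhere by $2(\bar A^2/K+\bar A)\leq M$. By dominated convergence, $g'(z)=2\E[\varphi(F)\partial_zF]$. Hence $g'$ is bounded by $M$ and is $M$-Lipschitz.

It remains to prove $g'\geq1$. Since $\E|\partial_zF|\leq2A$, Fubini's theorem gives $\mu(z)-\mu(z')=\int_{z'}^z\E[\partial_zF(s,\xi)]\,\mathrm ds$. At every index,
\begin{equation*}
\big|\E[(1-\varphi(F))\partial_zF]\big|\leq2A\,\E\big[|F|^{1+\epsilon/2}\I_{|F|>K}\big]\leq2AK^{-\epsilon/2}=\tfrac12 .
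\end{equation*}
For $z\geq z'$, Assumption~\ref{ass:2} therefore yields
\begin{equation*}
g(z)-g(z')\geq2\big(\mu(z)-\mu(z')\big)-(z-z')\geq z-z' .
\end{equation*}
This finishes the proof of Lemma~\ref{lem:smooth}. $\hfill\square$

\end{document}
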